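# Algebraic Tractability of Loose Integrations of RCC8 Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The framework of multi-algebras provides conditions, verifiable by enumeration, under which the algebraic closure decides the satisfiability of combined qualitative constraint networks. In this paper, we ask whether such conditions can be extended to a complete criterion when every combined formalism is RCC8, whose own basic subclasses are classified. We show that they cannot. Given a number $m$ and the projections between $m$ copies of RCC8, it is undecidable whether the smallest basic subclass is algebraically tractable. This holds for loose integrations, over suitably chosen sets of tuples of regions, whose algebraically closed scenarios are all satisfiable. It also holds for tree multi-algebras if one additional slice, which is not RCC8, is allowed. Moreover, the dichotomy of RCC8 is not inherited: if $\mathsf P\neq\mathsf{NP}$, satisfiability over the smallest basic subclass of one of these integrations is neither polynomial nor $\mathsf{NP}$-complete.

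## 1 Introduction

A qualitative description often concerns several aspects of the same entities. Each aspect has its own constraint network, and the networks restrict one another. Cohen-Solal, Bouzid and Niveau (2026) represent such descriptions with *multi-algebras*: products of algebras, called *slices*, together with *projections* that record the interdependencies.

**Example 1.** Describe a house by two regions, its footprint and the plot that contains it. Two houses are then related by a pair of RCC8 relations. If their plots are disconnected, so are their footprints. The projection from the plot slice to the footprint slice therefore sends $\mathrm{DC}$ to $\mathrm{DC}$.

The main concern of this framework is *algebraic tractability*, that is, whether the algebraic closure decides satisfiability over a given set of relations. Its slicing and refinement theorems give sufficient conditions, and the conditions on the projections can be checked on two slices and three variables at a time.

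For RCC8 alone, a complete answer is known. Each subclass containing the basic relations is algebraically tractable or $\mathsf{NP}$-complete, and a finite test tells which (Renz, 1999). A combination of copies of RCC8 adds only finitely many $8\times8$ projection tables. *Can its tractability be read off these tables?*

We answer this question negatively. To each nondecreasing function $f$ computable in polynomial time in unary, we associate a loose integration of copies of RCC8 whose algebraically closed scenarios are satisfiable. Satisfiability over its smallest basic subclass is equivalent, under polynomial-time Turing reductions, to the satisfiability of Boolean circuits with at most $f(n)$ inputs, where $n$ is given in unary. The same holds when every slice ranges over a larger subclass, the one that Cohen-Solal et al. use with their slicing theorem. Varying $f$ gives two results.

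- With the number of slices part of the input, algebraic tractability is $\Pi^0_1$-complete. Hence no recursively enumerable list of sufficient conditions covers all algebraically tractable cases.
- If $\mathsf P\ne\mathsf{NP}$, one of these integrations has an $\mathsf{NP}$-intermediate satisfiability problem.

Section 2 recalls the background and discusses related work. Section 3 introduces two tools, and Section 4 constructs the integrations. Section 5 determines their complexity. Section 6 derives the two results and extends them to tree multi-algebras with one additional slice. The last section discusses limitations.

## 2 Background and Related Work

### 2.1 RCC8

A *region* is a non-empty regular closed subset of $\mathbb R^d$, for a fixed $d\geq1$. Two regions satisfy exactly one of the *basic relations* $\mathrm{DC}$, $\mathrm{EC}$, $\mathrm{PO}$, $\mathrm{EQ}$, $\mathrm{TPP}$, $\mathrm{NTPP}$, $\overline{\mathrm{TPP}}$, $\overline{\mathrm{NTPP}}$ (Randell, Cui, & Cohn, 1992). Their unions form the algebra $\mathrm{RCA}_8$. Its composition is the weak one: $b''\subseteq b\diamond b'$ if there are regions with $x\,b\,y$, $y\,b'\,z$ and $x\,b''\,z$. It does not depend on $d$.

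A *subclass* is a set of relations closed under composition, intersection and converse. It is *basic* if it contains all basic relations. We write $\mathcal D$ for the basic subclass denoted $\mathcal S_{\mathrm{RCA}_8}$ by Cohen-Solal et al. (2026). It consists of:

- the empty relation, the basic relations, $\mathrm{DC}\cup\mathrm{EC}$, $\mathrm{TPP}\cup\mathrm{NTPP}$ and $\overline{\mathrm{TPP}}\cup\overline{\mathrm{NTPP}}$;
- the relations that contain $\mathrm{PO}$, and that contain $\mathrm{EC}$, $\mathrm{TPP}$, $\overline{\mathrm{TPP}}$ whenever they contain $\mathrm{DC}$, $\mathrm{NTPP}$, $\overline{\mathrm{NTPP}}$ respectively.

For RCC8 networks over $\mathcal D$, the algebraic closure decides satisfiability and even computes the minimal network (Long & Li, 2015).

### 2.2 Multi-algebras and Loose Integrations

We follow Cohen-Solal et al. (2026). A *multi-algebra* is a product $\mathcal A_1\times\dots\times\mathcal A_m$ of finite non-associative algebras, with *projections* $\pi_i^j\colon\mathcal A_i\to\mathcal A_j$ that preserve union and converse. Its relations are tuples, and the operations act componentwise. A relation $R$ is *basic* if all its components are. It is *closed under projection* if $R_j\subseteq\pi_i^jR_i$ for all $i\ne j$.

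A *network* $N$ assigns a relation $N^{xy}$ to each pair of distinct variables, with $N^{yx}$ the converse of $N^{xy}$. It is a *scenario* if all these relations are basic. It is *algebraically closed* if they are closed under projection and $N^{xz}\subseteq N^{xy}\diamond N^{yz}$ for all distinct $x,y,z$. The *algebraic closure* of $N$ is its largest algebraically closed refinement. A network with an empty component is *trivially inconsistent*.

Suppose that each $\mathcal A_i$ is interpreted on a common universe $\mathcal U$ by a map $\varphi_i$. The *loose integration* interprets $R$ as $\bigcap_i\varphi_i(R_i)$, and its projections are given on basic relations by
$$\pi_i^jb=\bigcup\{b' \text{ basic}\mid \varphi_i(b)\cap\varphi_j(b')\neq\varnothing\}.$$
It is *complete* if all its algebraically closed scenarios are satisfiable. In that case, a network is satisfiable exactly when it is refined by an algebraically closed scenario. A set of relations is *algebraically tractable* if every network over it is satisfiable unless its algebraic closure is trivially inconsistent.

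**Definition 2.** A *loose integration of RCC8* is a loose integration in which every slice is $\mathrm{RCA}_8$, the universe is a set of $m$-tuples of regions, and $\varphi_i(r)=\{(u,v)\in\mathcal U^2\mid u_i\,r\,v_i\}$.

We have $b\diamond\mathrm{EQ}=b$, and $\mathrm{DC}\diamond\mathrm{DC}$ is universal. So every basic subclass of $\mathrm{RCA}_8^m$ contains all tuples whose components are basic or universal. The smallest basic subclass is contained in $\mathcal D^m$.

### 2.3 Tractability of Combinations

Combinations have mostly been studied one family at a time. Topology with qualitative size keeps the maximal tractable basic subclasses of RCC8 (Gerevini & Renz, 2002). Temporal sequences of points are $\mathsf{NP}$-complete (Westphal, Hué, Wölfl, & Nebel, 2013). Multi-algebras have yielded tractable fragments for topological sequences and for multi-scale interval reasoning (Cohen-Solal, 2020, 2026). For temporal constraint languages combined without interdependencies, there is a dichotomy (Bodirsky, Greiner, & Rydval, 2020).

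The closest undecidability result that we know is due to Bodirsky and Knäuer (2023): it is undecidable whether path consistency decides satisfiability over a given finite relation algebra. There the algebra is the input, and the source of undecidability is the question whether it has a representation at all. In our setting the algebra of the slices is fixed, and every algebraically closed scenario has a solution.

Other classes of constraint problems are known to lack a dichotomy (Feder & Vardi, 1998; Bodirsky & Grohe, 2008). Basic subclasses raise a particular difficulty. A network may assert or deny any fact, so a simulated computation cannot be hidden from the input. Bodirsky and Guzmán-Pro (2025) study logics with a similar feature and identify obstacles to the usual non-dichotomy arguments. Our construction instead makes a Boolean choice travel along an entire computation before it can be combined with other choices. Asserting intermediate facts cannot shorten this route.

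We use four classical ideas: checking computations with two heads (Rosenberg, 1966), simulating those heads with uninterpreted functions (Luckham, Park, & Paterson, 1970), limited nondeterminism (Kintala & Fischer, 1980), and delayed diagonalization (Ladner, 1975).

## 3 Horn Axioms and Scanners

In this section, we describe RCC8 by Horn clauses, and then we present the automata that our projections will encode.

### 3.1 A Horn Description of RCC8

We use four predicates:

- $C$ means "not $\mathrm{DC}$";
- $O$ means "neither $\mathrm{DC}$ nor $\mathrm{EC}$";
- $P$ means $\mathrm{TPP}\cup\mathrm{NTPP}\cup\mathrm{EQ}$;
- $NT$ means $\mathrm{NTPP}$.

We abbreviate $P(x,y)\wedge P(y,x)$ by $E(x,y)$, and we regard each variable as $\mathrm{EQ}$ to itself. Consider the following axioms, in which $x,y,z$ need not be distinct.

- (R1) $P(x,x)$ and $\neg NT(x,x)$.
- (R2) $NT\subseteq P\subseteq O\subseteq C$, and $O$ and $C$ are symmetric.
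- (R3) $X(x,y)\wedge P(y,z)\to X(x,z)$, for $X\in\{C,O,P,NT\}$.
- (R4) $P(x,y)\wedge NT(y,z)\to NT(x,z)$ and $C(x,y)\wedge NT(y,z)\to O(x,z)$.

Axiomatizations of this kind are known (Bodirsky & Wölfl, 2011). We include a proof for this one.

**Lemma 3.** *The RCC8 scenarios closed under composition correspond exactly to the models of (R1)–(R4).*

*Proof.* Both conditions concern at most three variables at a time. A closed triangle is realized by regions, and regions satisfy the axioms.

Conversely, take a finite model. Put $P_x=\{z\mid P(x,z)\}$, $NT_x=\{z\mid NT(x,z)\}$ and $\ell(z)=|\{u\mid P(u,z)\}|$. Consider the following pairs of sets:

- $(P_x\cup P_y,\ P_x\cup P_y)$, whenever $O(x,y)$;
- $(P_x\cup NT_y,\ P_y\cup NT_x)$, whenever $C(x,y)$;
- $(P_x,\ NT_x)$, for every $x$.

For each such pair $(A,A')$, choose a point $c\in\mathbb R$ far from the other chosen points. Give $z$ the interval $[c-\ell(z),c]$ if $z\in A$, and the interval $[c,c+\ell(z)]$ if $z\in A'$.

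By the axioms, $A$ and $A'$ are upward closed under $P$. Two members of the same set satisfy $O$, and two members of $A\cup A'$ satisfy $C$. If $z\in A\cup A'$ and $NT(z,z')$, then $z'\in A\cap A'$ and $\ell(z')>\ell(z)$. Hence the resulting regions satisfy all $P$ and $NT$ facts of the model, and have no additional overlap or contact. The three kinds of pairs witness, respectively, all overlaps, all contacts, and all failures of $P$ and $NT$. The model is therefore realized by regions, so it is a closed scenario. ∎

**Lemma 4.** *Each relation of $\mathcal D$ is defined by a conjunction of literals and of Horn clauses that mention only $P$.*

*Proof.* The relations in the first item of the description of $\mathcal D$ are conjunctions of literals. For the second item, $C(x,y)$ removes $\mathrm{DC}$, and $O(x,y)$ removes $\mathrm{DC}\cup\mathrm{EC}$. The literal $\neg NT(x,y)$ removes $\mathrm{NTPP}$, and $P(x,y)\to P(y,x)$ removes $\mathrm{TPP}\cup\mathrm{NTPP}$. The converses are removed likewise. Finally, $\neg P(x,y)\vee\neg P(y,x)$ removes $\mathrm{EQ}$. ∎

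### 3.2 Budgets and Scanners

**Definition 5.** A *budget* is a nondecreasing function $f\colon\mathbb N\to\mathbb N$ such that $1^n\mapsto1^{f(n)}$ is computable in polynomial time. The language $\mathrm{Circ}_f$ consists of the pairs $(\Gamma,1^n)$ such that $\Gamma$ is a satisfiable Boolean circuit with at most $f(n)$ inputs.

The *colour* $\kappa(p)$ of a position $p\in\mathbb N$ is $0$ if $p=0$, $1$ if $p$ is odd, and $2$ otherwise. With $0^+=1$, $1^+=2$ and $2^+=1$, we have $\kappa(p+1)=\kappa(p)^+$.

**Definition 6.** A *scanner* is a nondeterministic finite automaton with two read-only tapes indexed by $\mathbb N$, each with one head. Each transition performs one action on one head $j$: it resets the head to $0$, advances it by one position, or checks that it reads a given letter.

There is an initial state $q_0$, and a different accepting state $q_{\rm acc}$ with no outgoing transition. Each state $q$ records the colours $\kappa_1(q),\kappa_2(q)$ of the two head positions, and the transitions update them accordingly. We require $\kappa_1(q_{\rm acc})=1$.

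Runs start with both heads at $0$. The *output* of an accepting run is the final position of head 1.

**Lemma 7.** *From a polynomial-time machine computing a budget $f$, one can construct a scanner with the following properties.*

1. *Every accepting run has length at least 2. On any fixed pair of tapes, the accepting runs of length at most $t$ have at most $f(t)$ different outputs.*
2. *Given $1^n$, one can compute in polynomial time a word $w_n$ and $f(n)$ accepting runs with distinct outputs, where both tapes hold $w_n$ followed by blanks.*

*Proof.* Take a deterministic one-tape machine that maps $1^n$ to $1^{2f(n)}$ in polynomial time. Let $c_0,\dots,c_r$ be its configurations on input $1^n$. With new letters $\#$, $\star$ and $\dashv$, put
$$w_n=c_0\#\cdots\#c_r\#\,\star^{2f(n)}\dashv.$$

The scanner has three phases, and resets both heads between phases.

1. It checks that the two tapes agree up to and including the first $\dashv$.
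2. It checks that this common prefix is one of the words $w_n$. For this, one head runs one block ahead of the other, and consecutive blocks are compared (Rosenberg, 1966).
3. It advances head 1 without passing $\dashv$, and may accept at any $\star$ in an odd position.

The colours are stored in the finite control.

If a pair of tapes has an accepting run, both tapes begin with $w_n$ for a unique $n$. Every accepting run then has length at least $\max(n,2)$, and there are exactly $f(n)$ possible outputs. Since $f$ is nondecreasing, this proves the first property. The second follows because the runs have length polynomial in $|w_n|$. ∎

## 4 The Loose Integration of a Scanner

We now fix a budget $f$ and its scanner. We first give rules relating several copies of RCC8, and then a universe in which these rules are the interdependencies.

### 4.1 Slices and Rules

We write $C_i,O_i,P_i,NT_i,E_i$ for the predicates of slice $i$. There are four kinds of slices.

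- There are two *frame slices* $\eta$ and $\theta$. We put $L=E_\eta$, $H=NT_\eta$ and $I=E_\theta$.
- There is one *equivalence slice* for each of the symbols
$$a_{j,1},\ a_{j,2},\ \mathrm{Step}_\delta,\ \mathrm{Adv}_{j,\kappa},\ \mathrm{Read}_{j,\kappa,\sigma},\ \mathrm{In}_0,\ \mathrm{In}_1,\ \mathrm{Node},$$
where $j$ is a head, $\delta$ a transition, $\kappa$ a colour and $\sigma$ a letter. The symbol denotes the predicate $E$ of its slice. We also put $a_{j,0}=L$.
- There is one *signal slice* for each of the symbols $K$, $Z$, $Z_1$, $Z_2$ and $T_q$, where $q$ is a state. The symbol denotes the predicate $C$ of its slice. The predicate $E$ of the slice, such as $E_K$, is called its *link*.
- There are *auxiliary slices*, introduced below.

The intended reading is as follows. When $H(x,h)$ holds, $x$ is a *cell* and $h$ is a *hub*, and a predicate on $(x,h)$ expresses a property of the cell. Some cells represent steps of a run. The equivalence $a_{j,\kappa}$ says that two cells refer to the same position, of colour $\kappa$, on tape $j$. The signal $K$ is a Boolean choice. The signals $T_q$ carry it backwards along a run, to a circuit made of $Z$, $Z_1$ and $Z_2$.

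Each rule below is imposed on every ordered pair $(x,y)$, and all its predicates are evaluated on that pair.

*Frame rules.*

- (F1) $H\to P_\theta$.
- (F2) $O_\theta\wedge L\to I$.
- (F3) $I\to E_i$, for every slice $i$.
- (F4) $P_i\to E_i$, for every slice $i\notin\{\eta,\theta\}$.
- (F5) $E_i\to L$, for every signal slice $i$.

*Tape rules.*

- (T1) $E_{T_q}\to a_{j,\kappa_j(q)}$, and $E_K\leftrightarrow a_{1,1}$.
- (T2) Let $\delta$ leave the state $q$. If $\delta$ advances head $j$, then $\mathrm{Step}_\delta\to\mathrm{Adv}_{j,\kappa_j(q)}$. If it reads $\sigma$ with head $j$, then $\mathrm{Step}_\delta\to\mathrm{Read}_{j,\kappa_j(q),\sigma}$.
- (T3) $a_{j,\kappa}\to\mathrm{Read}_{j,\kappa,\sigma}$.
- (T4) $\mathrm{Adv}_{j,\kappa}\wedge a_{j,\kappa}\to a_{j,\kappa^+}$.
- (T5) $\mathrm{Read}_{j,\kappa,\sigma}\wedge\mathrm{Read}_{j,\kappa,\sigma'}\to L$ for $\sigma\ne\sigma'$, and $\mathrm{Step}_\delta\wedge\mathrm{Step}_{\delta'}\to L$ for $\delta\neq\delta'$.

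*Signal rules.*

- (S1) $K\wedge H\to T_{q_{\rm acc}}$.
- (S2) $T_{q'}\wedge\mathrm{Step}_\delta\to T_q$, for each transition $\delta$ from $q$ to $q'$.
- (S3) $T_{q_0}\wedge\mathrm{In}_1\to Z$.
- (S4) $\neg K\wedge\mathrm{In}_0\to Z$.
- (S5) $Z\wedge\mathrm{Node}\to Z_1$, and $Z\wedge\mathrm{Node}\to Z_2$.
- (S6) $Z_1\wedge Z_2\to Z$.

A projection involves only two slices. We therefore give each rule $\rho$ displayed in the form $\alpha\wedge\beta\to\gamma$ its own auxiliary slice, also denoted $\rho$, and replace the rule by
$$\alpha\to C_\rho,\qquad C_\rho\wedge\beta\to O_\rho,\qquad O_\rho\to\gamma,\qquad E_\rho\to I.\tag{1}$$
These formulas imply the rule. Rules (F3) and (F4) apply to the auxiliary slices too.

After expanding the abbreviation $E$, we obtain a finite set of *rule clauses*. Each mentions at most two slices. All are Horn, except the clause $K\vee C_\rho$ that comes from (S4).

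Let $m$ be the number of slices. Let $\mathcal K$ be the set of basic relations $B$ of $\mathrm{RCA}_8^m$ such that $B$ and its converse satisfy all rule clauses. We define
$$\pi_i^jb=\bigcup\{B_j\mid B\in\mathcal K,\ B_i=b\}.\tag{2}$$
This multi-algebra is computable from the scanner. Since each clause mentions at most two slices, its basic relations closed under projection are exactly the members of $\mathcal K$.

### 4.2 Semantics

We use the representation theorem of Lutz and Wolter (2006): every countable RCC8 scenario closed under composition is realized by regions of $\mathbb R^d$. Variables related by $\mathrm{EQ}$ receive the same region.

**Proposition 8.** *There is a complete loose integration of RCC8, denoted $\mathcal F_f$, whose projections are given by (2).*

*Proof.* The tuple $e=(\mathrm{EQ},\dots,\mathrm{EQ})$ belongs to $\mathcal K$, since it satisfies the conclusion of every rule clause. Let $B_{\rm far}$ be the tuple with $\mathrm{EC}$ in the auxiliary slice of (S4) and $\mathrm{DC}$ elsewhere. It satisfies $K\vee C_\rho$ and falsifies a premise of every other rule clause. Hence $B_{\rm far}\in\mathcal K$.

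Take the disjoint union of all finite algebraically closed scenarios, up to isomorphism, and put $B_{\rm far}$ between variables of different scenarios. Each slice of this countable scenario satisfies (R1)–(R4). For the slice in which $B_{\rm far}$ is $\mathrm{EC}$, this uses the fact that $NT$ is empty there, by (F4). By Lemma 3 and the representation theorem, each slice is realized by regions. Let $\mathcal U$ be the resulting set of $m$-tuples.

The basic relations that occur in $\mathcal U$ are exactly those of $\mathcal K$, because every member of $\mathcal K$ gives a closed scenario on two variables. So the loose integration on $\mathcal U$ has the projections (2). Every finite closed scenario has a solution in $\mathcal U$ by construction. ∎

### 4.3 Networks as Propositional Formulas

Let $N$ be a network over $\mathcal D^m$ with $n$ variables. Let $\Phi(N)$ consist of all instances on these variables of (R1)–(R4) in each slice and of the rule clauses, together with the clauses that define the relations $N_i^{xy}$ according to Lemma 4. By Lemma 3 and Proposition 8, $N$ is satisfiable if and only if $\Phi(N)$ is.

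The *signal atoms* are the atoms $C_i(x,y)$ and $O_i(x,y)$ such that $i$ is a signal slice or the auxiliary slice of a signal rule. All other atoms are *structural*, and a clause is structural if all its atoms are. Inspection of the clauses gives two facts:

- the structural clauses are Horn;
- in every other clause, structural atoms occur only as premises.

A *structure* is an assignment $M$ to the structural atoms that satisfies the structural clauses. Substituting $M$ in $\Phi(N)$ leaves a formula $\Phi_M$ on the signal atoms, with four kinds of clauses:

- *units*, positive or negative;
- *arcs*, which are implications from one atom to another;
- *gate clauses* $C_\rho(x,y)\wedge Z_2(x,y)\to O_\rho(x,y)$, where $\rho$ is (S6);
- *choice clauses* $K(x,y)\vee C_\rho(x,y)$, where $\rho$ is (S4).

**Definition 9.** An atom $K(x,y)$ is *live* in $M$ if a path of arcs leads from it to a premise of a gate clause. A *block* is an unordered pair of $L$-classes, possibly equal. An atom with arguments $x,y$ belongs to the block formed by their classes.

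## 5 Complexity of the Satisfiability Decision

In this section, we bound the number of live choices in an arbitrary structure. We deduce an algorithm, give a converse reduction, and then study the algebraic closure.

### 5.1 Counting the Live Choices

**Lemma 10.** *Let $M$ be a structure on $n$ variables. All atoms of any one clause of $\Phi_M$ belong to the same block. In each block, the live atoms fall into at most $f(n)$ classes of atoms that are mutually reachable by arcs. If $n\le2$, no atom is live.*

*Proof.* Let $i$ be a signal or auxiliary slice. By (F4), $P_i=E_i$, so $NT_i$ is empty by (R1)–(R3). Also $E_i\subseteq L$, by (F5) or by (1) and (F3). An arc that comes from the axioms thus stays in its slice, and it keeps the arguments, swaps them, or replaces one by an $E_i$-equivalent variable. The other clauses concern a single pair. This proves the first assertion.

By (F3) and the axioms, $I$-equivalent variables are interchangeable in every structural atom. Exchanging them in a signal atom gives a mutually reachable atom. We identify such variables in the rest of the proof.

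*The route of a live atom.* The only arcs between different slices are the first and third implications of (1). A path crossing the auxiliary slice $\rho$ of a rule $\alpha\wedge\beta\to\gamma$ enters at a $C_\rho$ atom and leaves from an $O_\rho$ atom. Its unordered pair of arguments does not change, since $E_\rho=I$. As $NT_\rho$ is empty, it must use the second implication of (1). So $\beta$ holds on this pair in some orientation.

A path from the slice of $K$ to a gate premise must visit the slice of $Z$. Its first entry into this slice uses (S3): no arc enters the auxiliary slice of (S4) from outside, and that of (S6) is reached only through $Z$. Before this entry, the path uses (S1), and then instances of (S2) that lead backwards from $q_{\rm acc}$ to $q_0$.

*The hub is fixed.* Consider a block with a live atom. Because (S1) is used, $H(x,h)$ holds for some pair of this block. The classes of $x$ and $h$ are then different. If $L(h,h')$, then $H(x,h')$ by (R3). Rule (F1) gives $P_\theta(x,h)$ and $P_\theta(x,h')$, hence $O_\theta(h,h')$. Rule (F2) now gives $I(h,h')$.

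The block therefore consists of the pairs $\{x,h\}$, where $h$ is fixed and $x$ ranges over an $L$-class $X$ that does not contain $h$.

*Traces.* A *trace* is a path of transitions $\delta_1,\dots,\delta_t$ through states $q_0,q_1,\dots,q_t=q_{\rm acc}$, together with cells $x_1,\dots,x_t\in X$, such that
$$\mathrm{Step}_{\delta_s}(x_s,h)\quad(1\le s\le t),\qquad E_{T_{q_s}}(x_s,x_{s+1})\quad(1\le s<t).$$
The route of a live atom on $\{x,h\}$, read backwards, gives a trace. It satisfies $a_{1,1}(x,x_t)$, because $E_K$ and $E_{T_{q_{\rm acc}}}$ are contained in $a_{1,1}$.

Suppose that $x_r=x_s$ with $r<s$. Since $L(x_r,h)$ is false, (T5) gives $\delta_r=\delta_s$. Deleting the steps $r+1,\dots,s$ leaves a trace with the same last cell. We may therefore take $t\le|X|\le n-1$.

*All traces of the block are runs on the same tapes.* The actions of a trace determine the positions of both heads. Say that $x_s$ *holds* $(j,p)$ if head $j$ is at position $p$ just before or just after step $s$. We claim that any two cells holding $(j,p)$, possibly in different traces, are $a_{j,\kappa(p)}$-equivalent.

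We argue by induction on $p$. For $p=0$, the claim holds because $X$ is an $L$-class. Let $p>0$ and let $x_s$ hold $(j,p)$. The head arrived at $p$ by an advance, at some step $r\le s$, and stayed there during the steps strictly between $r$ and $s$. By (T1), $x_s$ is $a_{j,\kappa(p)}$-equivalent to $x_r$. The cell $x_r$ holds $(j,p-1)$, and (T2) gives $\mathrm{Adv}_{j,\kappa(p-1)}(x_r,h)$.

Any two cells $x_r$ obtained in this way are $\mathrm{Adv}_{j,\kappa(p-1)}$-equivalent through $h$. They are $a_{j,\kappa(p-1)}$-equivalent by induction. By (T4), they are $a_{j,\kappa(p)}$-equivalent, which proves the claim.

Now suppose that cells $x$ and $x'$ read letters $\sigma$ and $\sigma'$ at the same position $p$ of tape $j$. By (T2), the claim and (T3), both $\mathrm{Read}_{j,\kappa(p),\sigma}(x,h)$ and $\mathrm{Read}_{j,\kappa(p),\sigma'}(x,h)$ hold. Hence $\sigma=\sigma'$ by (T5). We can thus fill two tapes so that every trace of the block is an accepting run on them.

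*Counting.* By Lemma 7, the traces of length at most $n-1$ have at most $f(n)$ outputs, and there is no such trace if $n\le2$. If two traces have the same output, their last cells are $a_{1,1}$-equivalent by the claim. Since $a_{1,1}=E_K$, the corresponding live atoms are mutually reachable by (R2) and (R3). ∎

### 5.2 From Networks to Circuits

**Proposition 11.** *From a network $N$ over $\mathcal D^m$ with $n$ variables, one can in polynomial time either detect that $N$ is unsatisfiable, or compute circuits with at most $f(n)$ inputs each, such that $N$ is satisfiable if and only if all of them are.*

*Proof.* The structural clauses are Horn. We compute their least model $M$, and reject if they have no model. Structural atoms occur only as premises in the other clauses. So any model of $\Phi(N)$ remains a model when its structural part is replaced by $M$. It therefore suffices to decide $\Phi_M$, and by Lemma 10 the blocks can be treated separately.

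Let $\alpha$ be an atom $K(x,y)$ that is not live. If a possibly empty path leads from $\alpha$ to an atom forbidden by a negative unit, then $\alpha$ is false in every model, and we add the unit $\neg\alpha$.

Otherwise we add the unit $\alpha$. This also preserves satisfiability. Indeed, in any model we may make true all atoms reachable from $\alpha$, including $\alpha$. This respects the arcs, the units and the choice clauses, and it changes no premise of a gate clause.

After these additions, one bit for each class of live atoms determines all $K$ atoms of the block. There are at most $f(n)$ such bits. Once they are fixed, the formula of the block is Horn. Its satisfiability, as a function of these bits, is computed by a circuit that simulates unit propagation. ∎

### 5.3 From Circuits to Networks

A *program* with $k$ inputs has a finite set of *nodes*, including distinct nodes $v_{i,0}$ and $v_{i,1}$ for $1\le i\le k$. It also has *gates* $u\wedge u'\to u''$ between nodes, and one *forbidden node*. It is *satisfiable* if, for some $w\in\{0,1\}^k$, there is a set $W$ of nodes that contains every $v_{i,w_i}$, is closed under the gates, and avoids the forbidden node.

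**Proposition 12.** *The language $\mathrm{Circ}_f$ reduces in polynomial time, by a many-one reduction, to the satisfiability of networks of $\mathcal F_f$ whose components are all basic or universal.*

*Proof.* Let $(\Gamma,1^n)$ be an instance with $k$ inputs. We may assume $1\le k\le f(n)$, since the other cases are decided directly. We may also assume that $\Gamma$ consists of binary NAND gates.

Introduce nodes $v_{g,0}$ and $v_{g,1}$ for each input or gate $g$. Express the truth table of each NAND by four program gates, and forbid $v_{g,0}$ for the output $g$. This program is satisfiable exactly when $\Gamma$ is. It remains to encode an arbitrary program with $k\le f(n)$ inputs.

*The variables.* By Lemma 7, compute $k$ accepting runs on common tapes, with lengths $t_i$ and distinct outputs $p_i$. The variables are a hub $h$ and the following *cells*: the nodes, the gates, and a cell $x^i_s$ for each step $s$ of each run $i$. Put $x_0^i=v_{i,1}$, and call $\{x_0^i,\dots,x^i_{t_i}\}$ the $i$-th *track*.

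For $s\ge1$, the cell $x^i_s$ holds the positions of both heads before and after its step. The cell $v_{i,0}$ holds $(1,p_i)$. In addition, every cell holds $(1,0)$ and $(2,0)$. For each head, a cell holds at most one position of each colour.

*The fixed part.* In $\eta$ and $\theta$, every cell is $\mathrm{NTPP}$ to $h$. Distinct cells are $\mathrm{EQ}$ in $\eta$ and $\mathrm{DC}$ in $\theta$. The other equivalences are the smallest ones with the following properties.

- $a_{j,\kappa}$ relates the cells that hold the same $(j,p)$ with $\kappa(p)=\kappa$.
- $\mathrm{Step}_\delta$ relates $h$ to the cells whose step is $\delta$.
- $\mathrm{Adv}_{j,\kappa}$ relates $h$ to the cells whose step advances head $j$ from a position of colour $\kappa$.
- $\mathrm{Read}_{j,\kappa,\sigma}$ contains $a_{j,\kappa}$. It relates $h$ to the cells that hold some $(j,p)$ such that $\kappa(p)=\kappa$ and tape $j$ has the letter $\sigma$ at $p$.
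- $\mathrm{In}_c$ relates $h$ to all input nodes $v_{i,c}$, and $\mathrm{Node}$ relates $h$ to all nodes.
- $E_K=a_{1,1}$, and $E_{T_q}$ relates $x^i_s$ to $x^i_{s+1}$ when run $i$ is in state $q$ after $s<t_i$ steps.
- $E_{Z_1}$, $E_{Z_2}$ and $E_Z$ relate each gate to its first premise, its second premise and its conclusion, respectively.

In an equivalence slice, inequivalent variables are $\mathrm{DC}$. In a signal slice, two cells that are not linked are $\mathrm{PO}$.

The network $N$ prescribes these basic relations. It also prescribes $\mathrm{DC}$ between the forbidden node and $h$ in the slice of $Z$. All its other components are universal.

The frame and tape rules hold on this fixed part. Only (T4) and (T5) need comment. For (T4), two distinct variables satisfying the premises are cells that advance head $j$ from the same position, so both hold the next position. For (T5), a pair outside $L$ consists of a cell and $h$. The cell has at most one step, and at most one position for a given head and colour.

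*If $N$ is satisfiable, so is the program.* Take a closed scenario refining $N$. Put $w_i=1$ exactly when $K(v_{i,0},h)$ holds, and let $W$ be the set of nodes $v$ with $Z(v,h)$.

If $w_i=0$, then $v_{i,0}\in W$ by (S4). If $w_i=1$, the link $E_K$ gives $K(x^i_{t_i},h)$. Rules (S1) and (S2) and the links of the track then give $T_{q_0}(v_{i,1},h)$, so $v_{i,1}\in W$ by (S3). By (S5), (S6) and the links of the gates, $W$ is closed under the gates. It avoids the forbidden node.

*If the program is satisfiable, so is $N$.* Let $w\in\{0,1\}^k$, and let $W$ be any set of nodes containing every $v_{i,w_i}$. We extend the fixed part to a scenario $S(w,W)$. In a signal slice, a cell is $\mathrm{EC}$ to $h$ if the signal is *on* at this cell, and $\mathrm{DC}$ otherwise. The signals are on exactly as follows.

- $K$ and $T_{q_{\rm acc}}$ are on at the cells that hold $(1,p_i)$ for some $i$ with $w_i=1$.
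- For $q\ne q_{\rm acc}$, $T_q$ is on throughout the tracks $i$ with $w_i=1$.
- $Z_1$, $Z_2$ and $Z$ are on at the nodes in $W$. They are also on at the gates whose first premise, second premise or conclusion, respectively, is in $W$.

In the auxiliary slice of a rule $\alpha\wedge\beta\to\gamma$, two distinct variables are $\mathrm{DC}$ if $\alpha$ fails, $\mathrm{EC}$ if $\alpha$ holds and $\gamma$ fails, and $\mathrm{PO}$ if both hold. This is well defined because $\alpha$ and $\gamma$ are symmetric. The clauses (1) then hold on every pair on which the rule holds.

Each signal is constant on the classes of its link. It follows from Lemma 3 that every slice of $S(w,W)$ is closed under composition.

Between two cells, the signal rules hold because their conclusions do. Between a cell and $h$, rules (S1), (S3), (S4) and (S5) follow from the definitions, as does (S2) for $q'\ne q_{\rm acc}$. For $q'=q_{\rm acc}$, a cell with step $\delta$ is the last cell of some track $i$, and the only odd position it holds on tape 1 is $p_i$. So $T_{q_{\rm acc}}$ is on there only if $w_i=1$, and then $T_q$ is on too. Finally, (S6) fails only between $h$ and a gate under which $W$ is not closed.

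Thus, if $(w,W)$ satisfies the program, $S(w,W)$ is an algebraically closed scenario refining $N$. ∎

### 5.4 The Algebraic Closure

We now turn to the algebraic closure. The next two results need no complexity assumption.

**Proposition 13.** *Let $N$ be a network over $\mathcal D^m$ with $n$ variables, where $f(n)=0$ or $n\le2$. If its algebraic closure $N'$ is not trivially inconsistent, then $N$ is satisfiable.*

*Proof.* Call the components $(N')_i^{xy}$ the *entries* of $N'$. We identify an entry with its converse, and take the diagonal entries to be $\mathrm{EQ}$. An atom is *certain* if it holds in every basic relation of its entry. It is *possible* if it holds in at least one.

Take a clause of $\Phi(N)$, and choose a basic relation in one of the entries that it mentions. We can choose basic relations in its other entries so that the clause is true:

- for an axiom on three distinct variables, by closure under composition;
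- for an axiom on fewer variables, because every basic relation satisfies it;
- for a rule clause, by closure under projection, or by $e\in\mathcal K$ on the diagonal;
- for a clause describing $N$, because $N'\subseteq N$.

This has three consequences.

1. If all premises of a Horn clause are certain, then it has a conclusion, and this conclusion is certain.
2. If one premise of a Horn clause is possible and the others are certain, then it has a conclusion, and this conclusion is possible.
3. If the $K$ atom of a choice clause is not possible, then its other atom is certain.

By 1, the certain structural atoms form a structure $M$. By Lemma 10, no atom is live in $M$. Make true exactly the certain signal atoms, the possible $K$ atoms, and the atoms reachable by arcs from the latter.

By 2, every true atom is possible, and hence the negative units hold. By 1 and the construction, the positive units and the arcs hold. Since no atom is live, a true gate premise is certain, so the gate clauses hold by 1. The choice clauses hold by 3. Thus $\Phi_M$ is satisfiable, and so is $N$. ∎

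**Proposition 14.** *If $f$ takes a value at least 2, there is an unsatisfiable network, with basic or universal components, whose algebraic closure is not trivially inconsistent.*

*Proof.* Consider the program with two inputs, a new forbidden node $v$, and the four gates
$$g_u\colon\ v_{1,u_1}\wedge v_{2,u_2}\to v\qquad(u\in\{0,1\}^2).$$
It is unsatisfiable. So is the network $N$ associated with it in the proof of Proposition 12.

Put $S_w=S(w,\{v_{1,w_1},v_{2,w_2}\})$. Each $S_w$ refines $N$ and is closed under composition. All its relations belong to $\mathcal K$, except the one between $g_w$ and $h$. Let $N'$ be the componentwise union of the four scenarios. It refines $N$ and is closed under composition.

Each component of $S_w^{g_uh}$ depends on at most one bit of $w$. The three vectors $w\ne u$ give both values to each bit. Hence $(N')^{g_uh}$ is already the union of the three relations $S_w^{g_uh}$ with $w\neq u$. Every relation of $N'$ is therefore a non-empty union of members of $\mathcal K$, and is closed under projection. The algebraic closure of $N$ contains $N'$, so it is not trivially inconsistent. ∎

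We gather these results in our main theorem.

**Budget theorem.** *Let $f$ be a budget. From a polynomial-time machine for $f$, one can compute the multi-algebra of a complete loose integration $\mathcal F_f$ of RCC8. Every basic subclass $\mathcal S\subseteq\mathcal D^m$ of this multi-algebra has the following properties.*

1. *Satisfiability over $\mathcal S$ is in $\mathsf{NP}$, and is decidable in time $2^{f(n)}n^{O(1)}$ for $n$ variables.*
2. *It is equivalent to $\mathrm{Circ}_f$ under polynomial-time Turing reductions, and the reduction from $\mathrm{Circ}_f$ is many-one.*
3. *If $f$ is identically zero, then $\mathcal S$ is algebraically tractable. If $f$ takes a value at least 2, then it is not.*
4. *Every relation of $\mathcal S$ that is closed under projection and has no empty component is satisfiable.*

*Proof.* The integration is that of Proposition 8. By completeness, closed scenarios are certificates of satisfiability. The rest of items 1 and 2 follows from Propositions 11 and 12. Item 3 follows from Propositions 13 and 14. Item 4 is the case $n=2$ of Proposition 13. ∎

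## 6 Applications of the Budget Theorem

We now choose particular budgets. Throughout Sections 6.1 and 6.2, $\mathcal S$ stands either for the smallest basic subclass or for $\mathcal D^m$. Each statement holds for both choices.

### 6.1 Undecidability

**Theorem 15.** *Given the multi-algebra of a complete loose integration of RCC8, with any number of slices, deciding whether $\mathcal S$ is algebraically tractable is $\Pi^0_1$-complete. It remains undecidable under the promise that $\mathcal S$ is algebraically tractable or has an $\mathsf{NP}$-complete satisfiability problem.*

*Proof.* For a complete formalism, a failure of algebraic tractability has a finite witness: a network with no closed scenario whose closure is not trivially inconsistent. Such witnesses can be enumerated from the multi-algebra. The property is therefore $\Pi^0_1$.

Given a Turing machine, put $f(n)=n$ if it halts on the empty input within $n$ steps, and $f(n)=0$ otherwise. This is a budget, and a machine for it is obtained effectively.

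If the given machine never halts, $\mathcal S$ is algebraically tractable for $\mathcal F_f$. If it halts, then $f(n)=n$ for all large $n$, so $\mathrm{Circ}_f$ is $\mathsf{NP}$-complete. In that case $\mathcal S$ is $\mathsf{NP}$-complete and is not algebraically tractable. ∎

If $\mathsf P\ne\mathsf{NP}$, the same reduction shows that polynomial tractability is undecidable too. Theorem 15 also limits what verification by enumeration can achieve.

**Corollary 16.** *The following statements hold for complete loose integrations of RCC8.*

1. *Every recursively enumerable sufficient condition for the algebraic tractability of $\mathcal S$ misses an algebraically tractable case.*
2. *There is no $k$ such that algebraic tractability is determined by the set of restrictions of the multi-algebra to at most $k$ slices, taken up to renumbering.*
3. *No computable function of $m$ bounds the number of variables of a smallest network over $\mathcal S$ on which the algebraic closure fails, when there is one.*

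*Proof.* If any statement were false, algebraic tractability would be decidable. For the first, enumerate the positive cases and the witnesses of failure in parallel. For the second, there are finitely many multi-algebras with at most $k$ RCC8 slices, so a finite table would suffice. For the third, test all networks up to the bound. ∎

### 6.2 Intermediate Complexity

**Theorem 17.** *There is a complete loose integration of RCC8 such that, if $\mathsf P\ne\mathsf{NP}$, satisfiability over $\mathcal S$ is in $\mathsf{NP}$ but is neither polynomial nor $\mathsf{NP}$-hard under Turing reductions.*

*Proof.* By the budget theorem, it suffices to find a budget for which $\mathrm{Circ}_f$ is neither polynomial nor $\mathsf{NP}$-hard. We follow Ladner (1975).

Let $M_0,M_1,\dots$ enumerate the oracle machines with polynomial clocks. A *witness for stage $2i$* is a word on which $M_i$, with the empty oracle, disagrees with $\mathrm{Circ}_f$. A *witness for stage $2i+1$* is a word on which $M_i$, with oracle $\mathrm{Circ}_f$, disagrees with SAT.

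Put $f(0)=g(0)=0$. To define the next values, run for $n$ steps an exhaustive search for a witness for stage $g(n)$. This search consults $f$ only at arguments at most $n$. Put $g(n+1)=g(n)+1$ if it succeeds, and $g(n+1)=g(n)$ otherwise. Put $f(n+1)=n+1$ if $g(n+1)$ is even, and $f(n+1)=f(n)$ otherwise. Then $f$ is a budget.

If $g$ is eventually $2i$, then $f(n)=n$ for large $n$, and $M_i$ decides the $\mathsf{NP}$-complete language $\mathrm{Circ}_f$. If $g$ is eventually $2i+1$, then $f$ is bounded, so $\mathrm{Circ}_f\in\mathsf P$, and $M_i$ reduces SAT to it. Both cases imply $\mathsf P=\mathsf{NP}$. Hence, if $\mathsf P\neq\mathsf{NP}$, every stage has a witness, as required. ∎

### 6.3 Tree Multi-algebras

The weakened slicing theorem of Cohen-Solal et al. (2026) assumes a *tree multi-algebra*. This means that the slices can be arranged in a rooted tree so that each $\pi_i^jb$ contains the relation obtained from $b$ by following the tree from $i$ to $j$. Projections are used towards the root, and their inverses away from it. This assumption does not restore decidability.

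**Proposition 18.** *One can effectively add one slice to $\mathcal F_f$ so as to obtain a complete loose integration with a tree multi-algebra, and with a basic subclass that satisfies items 1–3 of the budget theorem. Consequently, Theorems 15 and 17 also hold for these integrations and subclasses.*

*Proof.* The new slice, numbered $0$, has the members of $\mathcal K$ as basic relations, with $e$ as identity. Let $\neg e$ be the union of the other basic relations. For $B,B'\neq e$, let $B\diamond B'$ be universal if $B'$ is the converse of $B$, and $\neg e$ otherwise. This defines a non-associative algebra. We interpret $B$ on $\mathcal U$ as in $\mathcal F_f$.

The empty relation, the basic relations, $\neg e$ and the universal relation form a basic subclass $\mathcal G$. We consider $\mathcal G\times\mathcal D^m$.

We have $\pi_0^iB=B_i$ and $\pi_i^0b=\bigcup\{B\in\mathcal K\mid B_i=b\}$. By (2), every projection between the old slices factors through slice $0$. The star with root $0$ is thus a tree of the required kind. In a closed scenario, slice $0$ repeats the tuple formed by the other slices, so completeness is preserved.

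A network over $\mathcal G\times\mathcal D^m$ with no empty component translates into an equivalent network over $\mathcal D^m$. Where slice $0$ is a basic relation $B$, intersect the other slices with $B$. Where it is $\neg e$, remove $\mathrm{EQ}$ from slice $\theta$, which is equivalent by (F3). Both changes are also made by closure under projection. Propositions 11 and 13 therefore carry over. Proposition 12 carries over by leaving slice $0$ universal.

For Proposition 14, give $N'$ in slice $0$ the union of those $S_w^{xy}$ that belong to $\mathcal K$. Each relation of $N'$ is still a union of basic relations closed under projection. Slice $0$ is closed under composition, because its entries are non-empty and avoid $e$. ∎

## 7 Discussion and Conclusion

### 7.1 Limitations

The universes of the integrations $\mathcal F_f$ are built for the purpose, and proper parts occur in only two of their slices. Our results concern general criteria for combinations. They do not settle the complexity of any particular combination from the literature.

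Undecidability requires an unbounded number of slices, since there are finitely many multi-algebras on $\mathrm{RCA}_8^m$ for each $m$. Theorem 17, by contrast, concerns a single fixed formalism.

The upper bounds are proved for subclasses of $\mathcal D^m$, and we do not assert that these subclasses are stable under projection closure. The tree version uses a slice that is not RCC8 and that depends on $f$.

### 7.2 Conclusion and Future Work

We have shown that binary projections between copies of RCC8 make algebraic tractability undecidable and, unless $\mathsf P=\mathsf{NP}$, destroy the dichotomy of RCC8. This happens although all algebraically closed scenarios are satisfiable, projection closure decides the satisfiability of each relation of the subclass, and each slice ranges over a subclass that is minimal for RCC8. Tractability theorems for multi-algebras can be strengthened, but no effective list of them will be complete.

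A complete criterion may still exist for narrower families. We leave open the case of tree multi-algebras whose slices are all RCC8, which includes topological temporal sequences. We also leave open the case where all slices are Allen's interval algebra. Our construction uses the fact that $\mathrm{DC}$, $\mathrm{EC}$ and $\mathrm{PO}$ can be assigned freely to pairs of regions, and it does not transfer directly to intervals.

## References

Bodirsky, M., Greiner, J., & Rydval, J. (2020). Tractable combinations of temporal CSPs. arXiv:2012.05682.

Bodirsky, M., & Grohe, M. (2008). Non-dichotomies in constraint satisfaction complexity. In *ICALP*.

Bodirsky, M., & Guzmán-Pro, S. (2025). On the computational power of extensional ESO. arXiv:2511.08515.

Bodirsky, M., & Knäuer, S. (2023). Network satisfaction problems solved by $k$-consistency. arXiv:2304.12871.

Bodirsky, M., & Wölfl, S. (2011). RCC8 is polynomial on networks of bounded treewidth. In *IJCAI*.

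Cohen-Solal, Q. (2020). Tractable fragments of temporal sequences of topological information. arXiv:2007.07711.

Cohen-Solal, Q. (2026). The largest tractable subclass of multi-scale Allen temporal reasoning. arXiv:2611.24498.

Cohen-Solal, Q., Bouzid, M., & Niveau, A. (2026). Deciding the satisfiability of combined qualitative constraint networks. arXiv:2602.08848.

Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing*, 28(1).

Gerevini, A., & Renz, J. (2002). Combining topological and size information for spatial reasoning. *Artificial Intelligence*, 137.

Kintala, C. M. R., & Fischer, P. C. (1980). Refining nondeterminism in relativized polynomial-time bounded computations. *SIAM Journal on Computing*, 9(1).

Ladner, R. E. (1975). On the structure of polynomial time reducibility. *Journal of the ACM*, 22(1).

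Long, Z., & Li, S. (2015). On distributive subalgebras of qualitative spatial and temporal calculi. In *COSIT*.

Luckham, D. C., Park, D. M. R., & Paterson, M. S. (1970). On formalised computer programs. *Journal of Computer and System Sciences*, 4(3).

Lutz, C., & Wolter, F. (2006). Modal logics of topological relations. *Logical Methods in Computer Science*, 2(2).

Randell, D. A., Cui, Z., & Cohn, A. G. (1992). A spatial logic based on regions and connection. In *KR*.

Renz, J. (1999). Maximal tractable fragments of the region connection calculus: A complete analysis. In *IJCAI*.

Rosenberg, A. L. (1966). On multi-head finite automata. *IBM Journal of Research and Development*, 10(5).

Westphal, M., Hué, J., Wölfl, S., & Nebel, B. (2013). Transition constraints: A study on the computational complexity of qualitative change. In *IJCAI*.
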